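# Bounded-Volume Triangulations of Poisson Points and Their Use in Testing Spatial Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in every dimension $d\ge 2$ a homogeneous Poisson process almost surely has a locally finite triangulation whose simplices have uniformly bounded volume, although the process leaves arbitrarily large balls empty. For $m$ independent uniform points in the unit square, we show that the following hold with probability tending to one. Some triangulation gives area $O(1/m)$ to every triangle that is not contained in a boundary strip of width $m^{-1/3}$. Over the whole convex hull, the least possible value of the largest area has order exactly $(\log\log m)/m$, whereas the Delaunay triangulation has a triangle with area of order at least $(\log m)/m$. No triangulation has almost all areas close to $1/(2m)$. We apply the upper bounds to relative density tests based on proximity catch digraphs with uniform reference points. On the new triangles away from the boundary, the tests have bounded gross-error sensitivity as $m$ grows, which fails on the Delaunay triangulation.

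## 1 Introduction

Proximity catch digraphs (PCDs) are used to test whether points of a class $\mathcal X$ avoid, or gather around, a reference set $\mathcal Y_m$ of $m$ points. One triangulates $\mathcal Y_m$, draws arcs between $\mathcal X$ points within each triangle, and counts the arcs (Ceyhan et al. (2006, 2007)). Ceyhan (2010) compared the proportional-edge and central similarity families by their Pitman asymptotic efficiency, and extended the second family to expansion parameters $\tau>1$.

In that comparison the triangulation enters the null distribution only through the areas of its triangles. Shapes play no role, so the roundness of Delaunay triangles is not needed. Areas do matter, because the influence of an observation grows with the area of its triangle. This raises a basic question about random points. If all shapes are allowed, can every triangle be kept within a constant factor of the average area, from above?

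Minimizing the largest area is the MinMax area triangulation problem (Edelsbrunner (2001)). Algorithms for it were studied by Vassilev (2005) and Keil and Vassilev (2006). For random points, extremes of the Delaunay triangulation were studied by Bern et al. (1991) and Chenavier (2014). Its largest area exceeds the average by a logarithmic factor. The same loss occurs for any triangulation with bounded aspect ratios, since some triangle must cover the center of the largest empty disc. To our knowledge, the order of the optimum for random points has not been determined.

In this article, we show that the logarithmic factor can be removed completely away from the boundary, and for Poisson processes in every dimension $d\ge2$. Over the whole convex hull of uniform points in a square, a factor of order exactly $\log\log m$ remains.

The idea is to cross each hole with long thin simplices. These fall into new holes of their own shape, so the repairs may set off a cascade. We control the cascade by Lipschitz percolation in a space of boxes of fixed volume and variable shape, following the construction of Dirr et al. (2010) for independent sites. The closest result we know is due to Angel et al. (2014), who tile a square with dyadic rectangles of equal area when each is available independently with high probability. Here emptiness is strongly dependent: a hole of area $A$ can empty about $A\log A$ unit dyadic rectangles, which defeats the usual path count. Lemma 3.1 overcomes this.

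We state the geometric results in Section 2. We construct a surface of nonempty boxes in Section 3 and turn it into a triangulation in Section 4. The lower bounds are proved in Section 5, the PCD tests are treated in Section 6, and Section 7 is a discussion. Two standard Delaunay estimates are derived in the Appendix.

## 2 Triangulations and Their Largest Cells

A *triangulation* of a finite planar set in general position is a simplicial complex that has exactly this vertex set and covers its convex hull. For $m$ points it has fewer than $2m$ triangles. Any family of noncrossing segments between the points extends to a triangulation.

We write $|\cdot|$ for volume, $\log$ for the logarithm to base 2, and "whp" for "with probability tending to one as $m\to\infty$". Throughout, $\mathcal Y_m$ consists of $m$ independent uniform points in $[0,1]^2$, and
$$Q_m=[m^{-1/3},\,1-m^{-1/3}]^2 .$$

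**Theorem 2.1. (The Poisson Case)** *For each $d\ge2$ there is $C_d<\infty$ with the following property. Almost surely, a Poisson process of intensity one in $\mathbb R^d$ is the vertex set of a locally finite simplicial complex that covers $\mathbb R^d$ and whose simplices all have volume at most $C_d$.*

The statement is false for $d=1$, where the gaps are unbounded.

**Theorem 2.2. (The Unit Square Case)** *There are absolute constants $0<c<C<\infty$ such that the following hold whp.*

*(i) In some triangulation of $\mathcal Y_m$, every triangle that meets $Q_m$ has area at most $C/m$.*

*(ii) With the minimum taken over all triangulations $\mathcal T$ of $\mathcal Y_m$,*
$$c\,\frac{\log\log m}{m}\ \le\ \min_{\mathcal T}\max_{T\in\mathcal T}|T|\ \le\ C\,\frac{\log\log m}{m}.$$

**Theorem 2.3. (No Nearly Equal Areas)** *There is $\delta>0$ such that whp every triangulation of $\mathcal Y_m$ has at least $\delta m$ triangles $T$ with $\bigl|2m|T|-1\bigr|>\delta$, and has a triangle meeting $Q_m$ with area greater than $(1+\delta^2/4)/(2m)$.*

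## 3 A Surface of Nonempty Boxes

### 3.1 The Space of Boxes

Fix $d\ge2$. For $t\in\mathbb R$ let $a_1(t)=2^t$, $a_2(t)=2^{-t}$, and $a_i(t)=1$ for $i>2$. Put $\|v\|_t=\max_i|v_i|/a_i(t)$. We identify the pair $b=(z,t)$ with the box $\{x:\|x-z\|_t\le1\}$ and call $t$ its *level*. All these boxes have volume $2^d$. Let $\mathcal B$ be the set of them.

Define $D(b,b')$ as the least $s\ge0$ such that each of the two boxes, dilated by $2^s$ about its center, contains the other. Explicitly, for all $i$,
$$|z_i-z_i'|+a_i(t')\le2^sa_i(t),\qquad |z_i-z_i'|+a_i(t)\le2^sa_i(t').$$
These inequalities show that $D$ is a metric and that
$$\max\{|t-t'|,\ \log(1+\|z-z'\|_t)\}\le D(b,b')\le|t-t'|+\log(1+\|z-z'\|_t). \tag{1}$$
For the second term of the maximum, use the first inequality if $a_i(t')\ge a_i(t)$ and the second otherwise. For the upper bound, pass through $(z',t)$.

If two boxes meet, then $D(b,b')\le|t-t'|+2$. Also $|b\cap b'|\le2^{d-|t-t'|}$. Hence
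$$|b\cap b'|\le2^{d+2-D(b,b')}. \tag{2}$$

Let $\mathcal N$ be the countable set of boxes $(z,k)$ with $k\in\mathbb Z$ and $z_i\in a_i(k)\mathbb Z$ for all $i$. By (1), every box is within distance 2 of $\mathcal N$. Also by (1), there is $K=K(d)$ such that
$$\#\{x\in\mathcal N:D(x,b)\le s\}\le(2s+1)(2^{s+1}+1)^d\le K^{s+1}\qquad(b\in\mathcal B,\ s\ge0). \tag{3}$$

### 3.2 Thinning a Sequence

The next lemma replaces an arbitrary sequence by a subsequence of polynomial growth. The shortcuts it takes have bounded average length.

**Lemma 3.1.** *Any finite sequence in a metric space can be cut into consecutive nonempty pieces with the following properties. Let $N$ be the number of pieces, and let $y_k$ and $y_k'$ be the first and last terms of the $k$th piece. Then*

*(i) $\sum_{k=1}^N D(y_k,y_k')\le4N$;*

*(ii) for each $k$ and each integer $s\ge1$, fewer than $8s^3$ indices $l<k$ satisfy $D(y_l,y_k)\le s$.*

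**Proof:** Suppose $y_1,\dots,y_k$ are determined. Let $s_k$ be the largest integer $s\ge1$ such that at least $s^3$ indices $l\le k$ satisfy $D(y_l,y_k)\le s$. The value $s=1$ always qualifies. End the $k$th piece at the last term of the whole sequence that lies within distance $2s_k$ of $y_k$. If terms remain, the next one is $y_{k+1}$. By construction,
$$D(y_k,y_{k'})>2s_k\qquad(k<k'). \tag{4}$$

For (i), let each $k$ charge $s_k^{-2}$ to every $l\le k$ with $D(y_l,y_k)\le s_k$. Then $k$ charges at least $s_k$ in total. If $k<k'$ both charge $l$, then (4) gives $2s_k<s_k+s_{k'}$, so $s_{k'}>s_k$. Each $l$ therefore receives at most $\sum_{s\ge1}s^{-2}<2$. Thus $\sum_ks_k\le2N$, and (i) follows.

For (ii), suppose there are at least $(2s)^3$ such indices, and let $l$ be the largest. All the corresponding points are within $2s$ of $y_l$, so $s_l\ge2s$. Then (4) gives $D(y_l,y_k)>4s$, a contradiction. $\blacksquare$

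In $\mathcal B$, property (ii) and (2) give
$$\sum_{l<k}|y_l\cap y_k|\le\sum_{s\ge1}8s^3\,2^{d+3-s}=1664\cdot2^d .$$
The Cauchy–Schwarz inequality, applied to the sum of the indicators of the boxes, now yields
$$\Bigl|\bigcup_{k=1}^Ny_k\Bigr|\ge\frac{(2^dN)^2}{3329\cdot2^dN}\ge\frac N{1000}. \tag{5}$$

### 3.3 Construction of the Surface

Let $\Pi$ be a Poisson process of intensity $\lambda$ in $\mathbb R^d$.

**Theorem 3.2.** *Let $0<\kappa\le1$. There is $\lambda_0=\lambda_0(d,\kappa)$ such that the following holds for every $\lambda\ge\lambda_0$ and every deterministic 2-Lipschitz function $\ell:\mathcal B\to\mathbb R$. Almost surely there is a $\kappa$-Lipschitz function $F:\mathcal B\to[0,\infty)$, determined by $\Pi$, such that*

*(i) whenever $\ell(z,t)=F(z,t)$, some $p\in\Pi$ satisfies $\|p-z\|_t\le4$;*

*(ii) $P(F(b)>u)\le\exp(-10^{-5}\lambda(1+u))$ for all $b\in\mathcal B$ and $u\ge0$.*

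**Proof:** Call $x\in\mathcal N$ *empty* if it contains no point of $\Pi$. A *chain* is a sequence $x_1,\dots,x_q$ of empty boxes of $\mathcal N$ with $\ell(x_1)\le4$ and
$$\kappa D(x_i,x_{i+1})\le14+\ell(x_i)-\ell(x_{i+1})\qquad(i<q). \tag{6}$$
Let $\mathcal R$ be the set of last terms of chains, and define
$$F(b)=\max\Bigl\{0,\ \sup_{x\in\mathcal R}\bigl[\ell(x)+7-\kappa D(x,b)\bigr]\Bigr\}.$$
Once (ii) is proved, $F$ is almost surely finite at one box. It is then finite everywhere and $\kappa$-Lipschitz.

To prove (ii), suppose $F(b)>u$. Then some chain has
$$u+\kappa D(x_q,b)\le\ell(x_q)+7. \tag{7}$$
Apply Lemma 3.1 to this chain. Put $e_k=D(y_k,y_k')$ and $y_{N+1}=b$. For $k<N$, the boxes $y_k'$ and $y_{k+1}$ are consecutive in the chain. So (6), (7) and the Lipschitz bound on $\ell$ give
$$\kappa D(y_k,y_{k+1})\le3e_k+14+\ell(y_k)-\ell(y_{k+1})\quad(k<N),$$
$$u+\kappa D(y_N,y_{N+1})\le3e_N+7+\ell(y_N).$$
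Add these inequalities, using $\sum e_k\le4N$ and $\ell(y_1)\le4$. We obtain
$$u+\kappa\sum_{k=1}^ND(y_k,y_{k+1})\le30N. \tag{8}$$
In particular $N\ge\max\{1,u/30\}\ge(1+u)/31$.

We count the sequences $y_1,\dots,y_N$ in $\mathcal N$ that satisfy (8). The integers $\lceil D(y_k,y_{k+1})\rceil$ have sum at most $31N/\kappa$, so they can be chosen in at most $2^{32N/\kappa}$ ways. Given them, we choose the boxes backwards from $b$, and (3) leaves at most $K^{32N/\kappa}$ possibilities.

Our sequence also satisfies (5). A fixed sequence with that property consists of empty boxes with probability at most $e^{-\lambda N/1000}$. Therefore
$$P(F(b)>u)\le\sum_{N\ge(1+u)/31}(2K)^{32N/\kappa}e^{-\lambda N/1000},$$
which gives (ii) for large $\lambda_0$.

To prove (i), let $\ell(b)=F(b)$ and choose $x'\in\mathcal N$ with $D(x',b)\le2$. The box $x'$ lies in the fourfold dilate of $b$, so it suffices to show that $x'$ is not empty.

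Suppose it is empty. If $F(b)=0$, then $\ell(x')\le4$, so $x'\in\mathcal R$. If $F(b)>0$, choose $x\in\mathcal R$ with $\ell(b)\le\ell(x)+8-\kappa D(x,b)$. Then
$$\ell(x')\le\ell(b)+4\le\ell(x)+14-\kappa D(x,x'),$$
so again $x'\in\mathcal R$. In both cases $F(b)\ge\ell(x')+5\ge\ell(b)+1$, a contradiction. $\blacksquare$

## 4 The Upper Bounds

### 4.1 From a Surface to a Mesh

We build a graded mesh of boxes and then move its vertices to nearby data points. The same two steps are used for quadtree meshes by Bern et al. (1994).

**Lemma 4.1.** *There is $R=R(d)\ge5$ with the following property. Let $\Omega,P\subseteq\mathbb R^d$ and $h:\Omega\to\mathbb R$. Write $U_s(z)=\{x:\|x-z\|_{h(z)}\le sR\}$. Suppose that for every $z\in\Omega$,*

*(M1) $|h(z')-h(z)|\le1/4$ for all $z'\in\Omega\cap U_{100}(z)$;*

*(M2) some $p(z)\in P$ satisfies $\|p(z)-z\|_{h(z)}\le4$.*

*Let $E=\{z\in\Omega:U_{100}(z)\subseteq\Omega\}$. Then some simplicial complex with vertices in $P$ lies in $\Omega$, covers $E$, is locally finite at each point of $E$, and has all simplex volumes at most $(10R)^d$.*

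**Proof:** *Step 1: a tiling.* A *tile* of level $k\in\mathbb Z$ is a closed cell of the grid $\prod_iRa_i(k)\mathbb Z$. A *block* of level $k+\frac12$ is a closed cell of the grid through the origin with spacings $R2^{k+1},R2^{-k},R,\dots,R$. Such a block is the union of two tiles of level $k$, and also of two tiles of level $k+1$. So a tile $T$ of level $k$ lies in one block $T^-$ of level $k-\frac12$ and in one block $T^+$ of level $k+\frac12$.

Evaluate $h$ on a tile or block at its center. *Select* $T$ if the centers of $T,T^-,T^+$ lie in $\Omega$ and
$$|h(T)-k|\le1,\qquad h(T^-)\ge k-\tfrac12,\qquad h(T^+)<k+\tfrac12 .$$

Fix $z\in E$ and put $t=h(z)$. Suppose a selected tile $T$ of level $k$ contains a point $x\in U_{50}(z)$. Applying (M1) at $z$ and at the center of $T$ shows that $h(x)$ is within $1/4$ of both $t$ and $h(T)$. Hence
$$|k-t|\le3/2. \tag{9}$$

Now let $x\in U_{50}(z)$ lie on no grid hyperplane. For each half-integer $j$ with $|j-t|\le2$, the block $B_j$ of level $j$ containing $x$ lies in $U_{56}(z)$. The inequality $h(B_j)\ge j$ therefore holds if $j\le t-\frac14$ and fails if $j>t+\frac14$. At most one $j$ lies between these bounds.

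So, as $j$ increases, the inequality changes from true to false exactly once, say between $k-\frac12$ and $k+\frac12$. Here $|k-t|\le3/4$, so the tile of level $k$ containing $x$ is selected. By (9), no other selected tile contains $x$. Thus finitely many selected tiles cover $U_{50}(z)$, with disjoint interiors there.

*Step 2: a triangulation.* Call a selected tile *kept* if it meets $U_1(z)$ for some $z\in E$. By (9) it then lies in $U_4(z)$.

Let $v$ be a point of a kept tile. For every selected tile containing $v$, take the relatively open face that contains $v$. The intersection of these faces is a relatively open box, which we call the *cell* of $v$.

At any other point of this cell, the same tiles have the same tangent cones. They therefore cover a neighborhood of that point, and no other selected tile contains it. Hence the cells partition the union of the kept tiles. The closure of a cell is an intersection of closed faces, so it is a union of cells.

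In order of increasing dimension, triangulate each cell by coning its boundary from its center. This gives a simplicial complex $\mathcal K$ that subdivides the kept tiles.

*Step 3: moving the vertices.* Let $f$ send each vertex $v$ of $\mathcal K$ to $p(v)$, and extend $f$ affinely to the simplices. For $z\in E$, vertices in $U_{100}(z)$ move by less than 5 in the norm $\|\cdot\|_{h(z)}$. So a simplex $\sigma\subseteq U_4(z)$ has $f(\sigma)\subseteq U_5(z)\subseteq\Omega$, and $|f(\sigma)|\le(10R)^d$.

Let $\sigma'\subseteq U_4(z')$ be another simplex, with $z'\in E$, and suppose $f(\sigma')$ meets $U_5(z)$. Then (M1) gives $|h(z)-h(z')|\le1/2$, and hence $\sigma'\subseteq U_{18}(z)$. This proves local finiteness. It also shows that we need to check intersections only for pairs of simplices in a common $U_{18}(z)$.

For such a pair, divide the $i$th coordinate by $Ra_i(k_0)$, where $k_0$ is an integer nearest to $h(z)$. By (9), the vertices now lie in $\frac18\mathbb Z^d$, within a region whose diameter is bounded in terms of $d$. Up to translation there are finitely many such pairs, and the list does not depend on $R$. Each vertex moves by at most $8/R$ in each new coordinate.

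Two distinct nondegenerate $d$-simplices meet exactly in the hull of their common vertices if and only if some affine function vanishes on those vertices and strictly separates the remaining ones. This condition and nondegeneracy are both stable under small moves. So for large $R$ the images $f(\sigma)$ form a simplicial complex.

Finally, let $z\in E$. The continuous map $x\mapsto z+x-f(x)$ sends $U_1(z)$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $f(x)=z$. So the complex covers $E$. $\blacksquare$

From now on, $R$ is as in Lemma 4.1 and $\kappa=1/(100\log(1+100R))$.

### 4.2 The Poisson Case

**Proof of Theorem 2.1:** Apply Theorem 3.2 with $\ell(z,t)=t$ and a constant $\lambda\ge\lambda_0$. The map $t\mapsto F(z,t)$ is a contraction. Let $h(z)$ be its fixed point. Then
$$0\le h(z)\le2F(z,0). \tag{10}$$
Theorem 3.2(i) gives (M2) with $P=\Pi$. For $z'\in U_{100}(z)$, (1) gives
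$$|h(z')-h(z)|\le\kappa|h(z')-h(z)|+1/100,$$
which implies (M1).

Lemma 4.1 with $\Omega=\mathbb R^d$ provides a locally finite complex that covers $\mathbb R^d$, has vertices in $\Pi$, and has volumes at most $(10R)^d$. Almost surely $\Pi$ is in general position, so each unused point is interior to a simplex. Each simplex contains finitely many such points. Insert them one at a time, each time coning the containing simplex from the new point. This increases no volume. Rescaling to intensity one gives $C_d=\lambda(10R)^d$. $\blacksquare$

### 4.3 The Unit Square Case

Take $d=2$. Given $\lambda$, put $L=\sqrt{m/(2\lambda)}$. The number of points of $\Pi$ in $[0,L]^2$ is Poisson with mean $m/2$. We can therefore couple the two samples so that $\Pi\cap[0,L]^2\subseteq L\mathcal Y_m$ whp.

The edges of a complex with vertices in $L\mathcal Y_m$ extend to a triangulation of $L\mathcal Y_m$. Each triangle of this *extension* either lies in a triangle of the complex or has interior disjoint from the complex.

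**Proof of Theorem 2.2(i):** Use the function $h$ of Section 4.2, with $\lambda$ a large constant. By Theorem 3.2(ii), $P(F(z,0)>\frac18\log L)\le L^{-3}$ for each $z$. A union bound over integer points, the Lipschitz property and (10) show that whp $2^h\le4L^{1/4}$ throughout $[0,L]^2$.

Apply Lemma 4.1 with $\Omega=[0,L]^2$. The set $E$ contains all points at distance at least $400RL^{1/4}$ from the boundary. Since $L^{-3/4}=O(m^{-3/8})$, it contains a neighborhood of $LQ_m$ for large $m$. So every triangle of the extension that meets $LQ_m$ has area at most $(10R)^2$. After rescaling, this is $2\lambda(10R)^2/m$. $\blacksquare$

To reach the convex hull, we let the boxes stretch along the sides of the square. What remains uncovered is comparable to the wet part of Bárány and Larman (1988), and it can be triangulated arbitrarily.

**Proof of the upper bound in Theorem 2.2(ii):** Take $\lambda=10^6\log\log m$. For $z\in\mathbb R^2$, let $\xi(z)$ and $\eta(z)$ be the distances of $z_1$ and $z_2$ from $\mathbb R\setminus(0,L)$. Define
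$$\ell(z,t)=t-\tfrac12\log\max\{\xi,2^t\}+\tfrac12\log\max\{\eta,2^{-t}\}.$$
If $D(b,b')=s$, then (1) gives $\xi(z')\le\xi(z)+(2^s-1)2^t$ and $2^{t'}\le2^s2^t$. So $\log\max\{\xi,2^t\}$ is 1-Lipschitz, and the same holds for the other logarithm. Hence $\ell$ is 2-Lipschitz. Let $F$ be given by Theorem 3.2.

Put $A_0=(10^4R)^4$ and $\Omega=\{z:\xi\eta\ge A_0\}$, and let $t_0=\frac12\log(\xi/\eta)$ on $\Omega$. We claim that whp
$$F(z,t_0(z))\le\tfrac18\log(\xi\eta)\qquad\text{for all }z\in\Omega. \tag{11}$$

Split $\Omega$ according to $i=\lfloor\log\xi\rfloor$ and $j=\lfloor\log\eta\rfloor$. We have $s:=i+j\ge1$ and $i,j\le\log L$, so each $s$ arises from at most $2\log L+1$ pairs. The part of $\Omega$ belonging to one pair lies in four rectangles with sides $2^i$ and $2^j$. These are covered by $2^{s+2}$ boxes of level $(i-j)/2$.

By (1), each $(z,t_0(z))$ is within distance 2 of one of these boxes. If (11) fails at $z$, then $F>s/8-2\kappa\ge s/16$ at that box. So (11) fails with probability at most
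$$(2\log L+1)\sum_{s\ge1}2^{s+2}e^{-10^{-5}\lambda(1+s/16)}\longrightarrow0 .$$

Assume (11). For $z\in\Omega$, let $h(z)$ be the unique solution of $h=t_0(z)+F(z,h)$. Then $0\le h-t_0\le2F(z,t_0)\le\frac14\log(\xi\eta)$, so
$$\max\{2^h/\xi,\ 2^{-h}/\eta\}\le(\xi\eta)^{-1/4}\le\frac1{10^4R}. \tag{12}$$
It follows that $\ell(z,h)=h-t_0=F(z,h)$, which gives (M2).

By (12), on $U_{100}(z)$ the functions $\xi$ and $\eta$ differ from their values at $z$ by at most one percent. So $t_0$ changes by less than $1/50$. For $z'\in\Omega\cap U_{100}(z)$ we get
$$|h(z')-h(z)|\le\tfrac1{50}+\kappa|h(z')-h(z)|+\tfrac1{100},$$
which gives (M1). We also get $E\supseteq\{\xi\eta\ge2A_0\}$.

Apply Lemma 4.1 and take an extension. Triangles inside the complex have area at most $(10R)^2$. Any other triangle has its centroid $z$ outside $E$, so $\xi(z)\eta(z)<2A_0$. A triangle in the square with centroid $z$ has width at most $3\xi(z)$ and height at most $3\eta(z)$, so its area is at most $9A_0$. Rescaling multiplies all areas by $2\lambda/m$, which proves the bound. $\blacksquare$

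## 5 The Lower Bounds

On a set of area $p$, the sample $\mathcal Y_m$ and a Poisson process of intensity $m$ differ in total variation by at most $p$ (Barbour and Hall (1984)). On sets of area $o(1)$ we may therefore work with the Poisson process.

### 5.1 The Effect of the Convex Hull

**Proof of the lower bound in Theorem 2.2(ii):** Put $A=\frac12\ln\ln m$, $\beta=(\ln m)^2$ and $N=\lfloor(\ln m)^{3/4}\rfloor$. Let
$$\Delta=\{x,y\ge0,\ x+y\le1\},\qquad G=[0.3,0.4]\times[0.05,0.1],$$
and let $G'$ be the reflection of $G$ in the diagonal. For $1\le i\le N$, let $\Delta_i,G_i,G_i'$ be their images under
$$(x,y)\mapsto\sqrt{2A/m}\,(\beta^ix,\ \beta^{-i}y).$$

Since $\beta^N=m^{o(1)}$, the triangles $\Delta_i$ lie in the unit square for large $m$. Each has area $A/m$, so their union has area $o(1)$. Let $O$ be the union of their pairwise intersections. Then $m|O|\le N^2A/\beta\to0$, so $O$ is empty of points whp. For large $m$, $O$ is disjoint from all $G_i$ and $G_i'$.

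Consider the event that $\Delta_i\setminus O$ contains exactly two points, one in $G_i$ and one in $G_i'$. In the Poisson model these events are independent. Each has probability at least $(A/100)^2e^{-A}$, and $Ne^{-A}\to\infty$. So whp some $\Delta_i$ contains exactly two points, $p\in G_i$ and $q\in G_i'$.

Work in the coordinates in which $\Delta_i=\Delta$. The vector $\mathbf n=(q_2-p_2,\,p_1-q_1)$ is normal to $pq$. Both its entries are at least $0.2$, and $\mathbf n\cdot p=p_1q_2-p_2q_1\le0.16$. Every other sample point $z$ has nonnegative coordinates with sum greater than 1, so $\mathbf n\cdot(z-p)\ge0.04$.

Hence $pq$ is an edge of the convex hull, and every triangle $pqz$ has area at least $0.02$ in these coordinates. Every triangulation contains such a triangle. Its true area is at least $0.04A/m$. $\blacksquare$

### 5.2 Nearly Equal Areas

We use two published facts. Every planar set of $m$ points in general position has at most $30^m$ triangulations (Sharir and Sheffer (2011)). The expected number of hull vertices of $\mathcal Y_m$ is $O(\log m)$ (Rényi and Sulanke (1963)), so whp there are at most $m/10$.

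**Proof of Theorem 2.3:** Let $\Theta$ be an abstract oriented triangulation on the labels $1,\dots,m$, with at most $m/10$ boundary vertices. Let $H_\Theta$ be the event that $\Theta$ is a triangulation of the labeled sample, with the given orientation. Then $\sum_\Theta P(H_\Theta)\le30^m$.

Fewer than $m/2$ vertices of $\Theta$ have degree 12 or more. So we can fix a set $I$ of at least $m/30$ pairwise nonadjacent interior vertices. Condition on $H_\Theta$ and on the points outside $I$. Each $v\in I$ can move freely in the convex polygon $K_v$ on which all its triangles keep positive orientation. The points of $I$ are thus independent and uniform on these polygons.

Let $a=1/(2m)$ and $\delta\le1/60$. Call a position of $v$ *balanced* if all its triangles have area in $[(1-\delta)a,(1+\delta)a]$. Signed area is affine in the position. So if $x_0$ and $x$ are balanced, all the signed areas at $x_0+(x-x_0)/(4\delta)$ are at least $(1-\delta)a-a/2>0$. The balanced positions therefore lie in a copy of $K_v$ scaled by $4\delta$, and have probability at most $16\delta^2$.

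Each triangle has at most one vertex in $I$. If fewer than $\delta m$ triangles have area outside the interval above, then at least $m/60$ points of $I$ are balanced. Summed over $\Theta$, this has probability at most
$$30^m\,2^m\,(16\delta^2)^{m/60},$$
which tends to zero for small $\delta$. This proves the first assertion.

For the second, put $v_T=2m|T|$ if $T$ meets $Q_m$, and $v_T=0$ otherwise. The area of the hull tends to one in probability, so whp $\sum_Tv_T\ge(2-o(1))m$ for every triangulation. Suppose all $v_T\le1+\delta^2/4$. Then the nonnegative numbers $1+\delta^2/4-v_T$ have sum at most $(\delta^2/2+o(1))m$. By the first assertion, at least $\delta m$ of them exceed $\delta$, a contradiction. $\blacksquare$

## 6 Sensitivity and Local Power of the PCD Tests

### 6.1 The Relative Density on a General Triangulation

Let $\mathcal T$ be a triangulation of $\mathcal Y_m$ or a subfamily of one, and let $W$ be its union. Put
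$$w_T=|T|/|W|,\qquad S_k=\sum_Tw_T^k,\qquad w_{\max}=\max_Tw_T .$$

Arcs join only points of the same triangle. In barycentric coordinates, there is an arc from $x$ to $z$ under the following conditions.

- For the *proportional-edge* PCD with $r\in[1,\infty)$: $1-z_i\le r(1-x_i)$, where $x_i$ is the largest coordinate of $x$.
- For the *central similarity* PCD with $\tau\in(0,\infty)$: $z_i\ge x_i-\tau\min_jx_j$ for all $i$.

The relative density $\rho_n$ of $X_1,\dots,X_n$ is the number of arcs divided by $n(n-1)$. Under the null hypothesis the $X_i$ are independent with the uniform law $\mathcal U$ on $W$.

Let $g(x)\in[0,2]$ be the expected number of arcs between $x$ and a uniform point of its triangle. On each triangle, $g$ has mean $2\mu$ and variance $\nu>0$, where $\mu$ and $\nu$ are the one-triangle constants in Section 3.2 of Ceyhan (2010). Define
$$\psi(x)=w_Tg(x)-2\mu S_2\quad(x\in T),\qquad\tilde\nu=\int\psi^2\,d\mathcal U=\nu S_3+4\mu^2(S_3-S_2^2).$$

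Fix $\mathcal Y_m$. Let the $X_i$ have a probability law $\mathcal U+\varepsilon_n(G_n-\mathcal U)$, where $G_n$ is a probability law with a density and $\sqrt n\,\varepsilon_n\to\theta\in\mathbb R$. Then $\mathbf E\rho_n=\mu S_2+\varepsilon_n\int\psi\,dG_n+O(\varepsilon_n^2)$. The kernel is bounded, so Hoeffding's projection gives
$$\frac{\sqrt n\,(\rho_n-\mu S_2)}{\sqrt{\tilde\nu}}-\frac{\theta\int\psi\,dG_n}{\sqrt{\tilde\nu}}\ \xrightarrow{\ \mathcal L\ }\ N(0,1). \tag{13}$$
Thus the largest effect of a contamination is measured by the standardized gross-error sensitivity (cf. Hampel (1974)),
$$\gamma(\mathcal T)=\operatorname{ess\,sup}|\psi|\big/\sqrt{\tilde\nu}.$$

Next consider *short-range segregation*. Here the $X_i$ are uniform on $W\setminus V_n$, where $|V_n|/|W|=\theta/\sqrt n$ with $\theta>0$, and $V_n$ lies within distance $o(1)$ of $\mathcal Y_m$. This includes removing small discs around the reference points, as well as cutting corners off the triangles.

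At a vertex of a triangle, $g$ has a limit $g_0$. For the proportional-edge PCD, $g_0\ge1/3$, because the points whose largest coordinate belongs to that vertex catch it. For the central similarity PCD with $\tau>1$, the formulas for $\mu$ and for the area of the $\Gamma_1$-region in Appendix 1 of Ceyhan (2010) give
$$g_0=\frac{2\tau(\tau-1)}{(2\tau+1)(\tau+2)},\qquad2\mu=\frac{\tau(4\tau-1)}{(2\tau+1)(\tau+2)}. \tag{14}$$

Apply (13) with $G_n$ uniform on $V_n$ and $\varepsilon_n\sim-\theta/\sqrt n$. The least limiting power of the right-sided level $\alpha$ test over these alternatives is $\Phi(\theta\,e(\mathcal T)-z_{1-\alpha})$. Here $\Phi$ is the standard normal distribution function, $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and
$$e(\mathcal T)=\frac{2\mu S_2-g_0w_{\max}}{\sqrt{\tilde\nu}}$$
is the worst-case signed Pitman efficacy.

### 6.2 Comparison with the Delaunay Triangulation

Let $\mathcal D_m$ be the Delaunay triangulation of $\mathcal Y_m$. Let $\mathcal T_m^*$ be an optimal triangulation in Theorem 2.2(ii). Let $\mathcal T_m^\circ$ consist of the triangles in Theorem 2.2(i) that meet $Q_m$. They cover all but $o(1)$ of the square.

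**Corollary 6.1.** *Fix either PCD family and a finite expansion parameter, and let $m\to\infty$.*

*(i) Whp $\gamma(\mathcal T_m^\circ)=O(1)$ and $\gamma(\mathcal T_m^*)=O(\log\log m)$. In contrast, $(\log m)/\gamma(\mathcal D_m)$ is bounded in probability.*

*(ii) For every $r\ge1$ and every $\tau>1$, $e(\mathcal D_m)\to-\infty$ in probability.*

*(iii) There are absolute constants $\tau_0>1$ and $c_0>0$ such that, for the central similarity PCD with $1<\tau<\tau_0$, whp $e(\mathcal T_m^\circ)\ge c_0$.*

**Proof:** Since $\sum w_T=1$ and there are fewer than $2m$ triangles,
$$\frac1{2m}\le S_2\le\sqrt{S_3}\le w_{\max},\qquad\nu S_3\le\tilde\nu\le4S_3 .$$
We have $|\psi|\le2w_{\max}$, and $\psi$ has standard deviation $w_{\max}\sqrt\nu$ on the largest triangle. Hence
$$\frac{\sqrt\nu\,w_{\max}}{2\sqrt{S_3}}\le\gamma(\mathcal T)\le\frac{4m\,w_{\max}}{\sqrt\nu}.$$
For $\mathcal D_m$, the Appendix shows that $mS_2$ and $m^2S_3$ are bounded in probability, and that whp $mw_{\max}\ge c\log m$. Together with Theorem 2.2, this gives (i). Since $g_0>0$ in the cases listed, it also gives (ii).

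For $\mathcal T_m^\circ$, whp $w_{\max}\le2C/m\le4CS_2$. By (14), $g_0/(2\mu)=(2\tau-2)/(4\tau-1)$. Choose $\tau_0$ so that this ratio is at most $1/(8C)$ on $(1,\tau_0)$. Since $\mu\ge1/6$ there,
$$e(\mathcal T_m^\circ)\ge\frac{\mu S_2}{2w_{\max}}\ge\frac1{48C}.\qquad\blacksquare$$

**Remark 6.2.** The limits are taken first in $n$ and then in $m$. In case (ii), the worst-case local power of the Delaunay test tends to zero. In case (iii), the power on $\mathcal T_m^\circ$ stays above the level, and it tends to one as $\theta\to\infty$. $\square$

## 7 Discussion

Large holes in a Poisson process force a triangulation to have long simplices, but in dimensions $d\ge2$ they do not force large ones. For uniform points in a square, the only unbounded loss comes from the boundary, and it has order $\log\log m$. The unbounded sensitivity of the relative density tests is therefore caused by the choice of the Delaunay triangulation, and can be avoided without changing the statistic.

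Our constants are very large, so $\tau_0$ is very close to one. Corollary 6.1 shows what is possible asymptotically and is not yet a recipe for practice. By Theorem 2.3, the best constant in Theorem 2.2(i) exceeds $1/2$, but we do not know its value. We also obtain no lower bound on the smallest cell. It remains open whether a Poisson process has a locally finite triangulation with all volumes between two positive constants.

## APPENDIX: Two Estimates for the Delaunay Triangulation

*The largest area.* Place $\lceil m^{3/4}\rceil$ disjoint discs of area $(\ln m)/(2m)$ in the square. Their total area is $o(1)$, so we may use the Poisson model. In each disc, take a concentric equilateral triangle whose circumradius is half the radius of the disc.

Consider the event that the disc contains exactly three points, one near each vertex of this triangle, within a small fixed fraction of the radius. The circumcircle of these points then lies in the disc. So they form a Delaunay triangle of area at least $c(\log m)/m$. These events are independent, and each has probability at least $m^{-1/2}$ for large $m$. Hence one occurs whp.

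*The moments.* We use the argument of Clarkson and Shor (1989). Let $v$ be the area of the part of the square inside the circumcircle of the first three points, and let $m'=\lceil m/2\rceil$. For $k=2,3$ we have $v^k(1-v)^{m-m'}=O(m^{-k})$, uniformly in $v$. Therefore
$$\mathbf E\sum_{T\in\mathcal D_m}|T|^k\le\binom m3\mathbf E\bigl[v^k(1-v)^{m-3}\bigr]\le O(m^{-k})\binom{m'}3\mathbf E(1-v)^{m'-3}=O(m^{1-k}).$$
The last step holds because $\binom{m'}3\mathbf E(1-v)^{m'-3}$ is the expected number of Delaunay triangles of $m'$ points. The area of the hull tends to one in probability, so $m^{k-1}S_k$ is bounded in probability.

## References

Angel, O., Holroyd, A. E., Kozma, G., Wästlund, J., and Winkler, P. (2014). The phase transition for dyadic tilings. *Trans. Amer. Math. Soc.* 366.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

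Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.

Bern, M., Eppstein, D., and Gilbert, J. (1994). Provably good mesh generation. *J. Comput. System Sci.* 48.

Bern, M., Eppstein, D., and Yao, F. (1991). The expected extremes in a Delaunay triangulation. *Internat. J. Comput. Geom. Appl.* 1.

Ceyhan, E. (2010). A comparison of two proximity catch digraph families in testing spatial clustering. arXiv:1010.4436.

Ceyhan, E., Priebe, C. E., and Marchette, D. J. (2007). A new family of random graphs for testing spatial segregation. *Canad. J. Statist.* 35.

Ceyhan, E., Priebe, C. E., and Wierman, J. C. (2006). Relative density of the random $r$-factor proximity catch digraph for testing spatial patterns of segregation and association. *Comput. Statist. Data Anal.* 50.

Chenavier, N. (2014). A general study of extremes of stationary tessellations with examples. *Stochastic Process. Appl.* 124.

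Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Dirr, N., Dondl, P. W., Grimmett, G. R., Holroyd, A. E., and Scheutzow, M. (2010). Lipschitz percolation. *Electron. Commun. Probab.* 15.

Edelsbrunner, H. (2001). *Geometry and Topology for Mesh Generation*. Cambridge University Press.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69.

Keil, J. M. and Vassilev, T. S. (2006). Algorithms for optimal area triangulations of a convex polygon. *Comput. Geom.* 35.

Rényi, A. and Sulanke, R. (1963). Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrsch. Verw. Gebiete* 2.

Sharir, M. and Sheffer, A. (2011). Counting triangulations of planar point sets. *Electron. J. Combin.* 18.

Vassilev, T. S. (2005). *Optimal Area Triangulation*. PhD thesis, University of Saskatchewan.
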